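# Expedient and Monotone Learning Without Swap Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule is monotone if it raises the expected probability of the best actions from each period to the next in every non-trivial environment. It is absolutely expedient if it raises expected payoff in the same sense. We ask whether such rules can avoid swap regret. The number $K$ of actions is fixed, only the chosen action's payoff is observed, and rules may depend on the whole history.

We prove that there is a monotone rule whose swap regret after $T$ periods is almost surely $O(T^{2/3}\log^3T)$ against every opponent. If all players of a finite game use it, the empirical distribution of play approaches the set of correlated equilibria. No exponent below $2/3$ is valid for all $K$, even if $T$ is known. With four actions the exponent is already at least $3/5$. By contrast, if $T$ is known, an absolutely expedient rule keeps the expected regret against each fixed swap below $T^{1/2+o(1)}$. This exponent is optimal even among unrestricted rules. The rules come from a minimax argument and are not given in closed form.

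## 1 Introduction

We consider a decision maker who repeatedly chooses one of $K$ actions and sees only the payoff she receives. Börgers, Morales and Sarin [6] proposed to judge her learning rule by what it does between consecutive periods. They showed that requiring expected improvement in every environment, in the form of *monotonicity* or *absolute expediency*, forces the expected movement of the rule to be a version of the replicator dynamics. Their motivation was that environments change, but their long run results concern environments that do not.

The most important reason for an environment to change is that it contains other players. There the standard test of a learning rule is *swap regret*: how much the decision maker would have gained by consistently replacing each of her actions by some other action. Vanishing swap regret leads to correlated equilibrium, and it limits what a strategic opponent can extract. The replicator dynamics fails this test. Viossat [21] shows that it can eliminate every strategy used in any correlated equilibrium. One might therefore expect short run improvement to conflict with good long run behaviour in games.

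We show that the two can be reconciled, and we measure the cost. There are three main results.

First, there is a monotone rule with swap regret $O(T^{2/3}\log^3T)$, almost surely and against every opponent. It needs no knowledge of the horizon or of the game.

Second, $2/3$ is the best exponent that monotone rules can attain for all $K$. Even when the horizon is known, the exponent is at least
$$\theta_K=\frac{2^{K-1}-2}{3\cdot 2^{K-2}-2}\qquad(K\ge3).$$
Thus $\theta_4=3/5$, $\theta_5=7/11$, and $\theta_K\ge 2/3-2^{1-K}$.

Third, absolute expediency has no such cost. For a known horizon, and expected regret against each fixed swap, it permits the optimal exponent $1/2$. The 2001 draft of [6] asks whether the two properties coincide, and the published version separates them by an example. Our results show that, with four or more actions, the best rules in the two classes differ in performance by a power of the horizon.

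The link between swap regret and correlated equilibrium is due to Foster and Vohra [11] and Hart and Mas-Colell [14]. Procedures that use only own payoffs were given by Hart and Mas-Colell [15], Blum and Mansour [5] and Ito [16], who obtains expected regret $O(K\sqrt T)$. The last two play the stationary distribution of a matrix of swaps. An expedient decision maker cannot simply move to that distribution, because doing so may lower her payoff. This is the difficulty we have to overcome.

Absolute expediency originates with Lakshmivarahan and Thathachar [17]. Oyarzun and Ruf [19] give conditions for almost sure convergence to the best action. Rules that are linear in payoffs, like that of Cross [9], have been studied by Freeman et al. [13] and Zimmert and Marinov [22] for *external* regret, which compares only with constant actions. The rule LB-Prod of [22] is monotone and has external regret $O(\sqrt{KT\log T})$ for a known horizon. So external regret does not reveal the gap that we find.

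In mechanism design, "monotone" means that raising an action's past payoff never lowers its later probabilities. Collina, Gupta and Roth [8] study swap regret under that condition. It compares different histories, whereas the condition studied here compares consecutive periods.

Our upper bounds pass to a Bayesian problem and charge regret to information gained. This method comes from Russo and Van Roy [20], Bubeck et al. [7] and Lattimore and Szepesvári [18]. We control stationary distributions through the Markov chain tree theorem, as do Anagnostides et al. [2].

Section 2 sets out the model, and Section 3 defines the properties of interest. Section 4 treats monotone rules and Section 5 absolutely expedient rules. The Appendix contains the proofs.

## 2 Framework

The set of actions is $S=\{1,\dots,K\}$, with $K\ge2$. We write $\Delta(S)$ for the set of mixed actions, $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones. A *history* $H$ lists the actions chosen so far and the payoffs, in $[0,1]$, which they yielded.

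**Definition 1** *A* learning rule *assigns to every history $H$ an interior mixed action $\sigma(H)$, depending continuously on the payoffs in $H$.*

This is the model of [6, Section 6], except that the state is the whole history rather than a vector of fixed dimension. We require interior mixed actions because the conditions of [6] place no restriction on the boundary.

**Definition 2** *An* environment *gives each action $i$ a payoff distribution $\mu_i$ with finite support in $[0,1]$. We write $\pi_i$ for its mean and $S^*$ for the set of actions with the highest mean.*

Environments serve to test a single step of a rule. In the long run the rule faces something more general.

**Definition 3** *An* opponent *chooses in each period $t$ a payoff vector $x_t\in[0,1]^K$, possibly at random, as a function of earlier actions and payoff vectors. The decision maker simultaneously draws her action $s_t$, and observes only $x_t(s_t)$.*

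## 3 Absolute Expediency, Monotonicity and Regret

The expected movement of a rule at history $H$, in a given environment, is the vector
$$f(H)=\sum_{s\in S}\sigma_s(H)\int \sigma(H,s,y)\,d\mu_s(y)-\sigma(H).$$

**Definition 4** *A rule is* monotone *if $\sum_{i\in S^*}f_i(H)>0$ for every history and every environment with $S^*\ne S$. It is* absolutely expedient *if $f(H)\cdot\pi>0$ for every such history and environment.*

We use one fact from [6] (Propositions 1 and 2 and Remark 1 of the draft, applied at a fixed history). For a monotone rule there are numbers $w_{ij}(H)\ge0$, independent of the environment, such that
$$f_i(H)=\sum_j w_{ij}(H)(\pi_i-\pi_j).\tag{1}$$
In particular, the probability of a worst action cannot rise in expectation. The replicator dynamics is the case $w_{ij}=\sigma_i\sigma_j$.

**Definition 5** *A* swap *is a map $\phi:S\to S$. The regret against it is*
$$R_T(\phi)=\sum_{t\le T}\big[x_t(\phi(s_t))-x_t(s_t)\big].$$
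*The* swap regret *is $\max_\phi R_T(\phi)$. We write $\mathcal R_T$ for the supremum of $E[R_T(\phi)]$ over all swaps and opponents.*

The quantity $\mathcal R_T$ is at most the worst-case expected swap regret, so a lower bound on $\mathcal R_T$ applies to both. We also write
$$r_\phi(p,x)=\sum_i p_i\,(x_{\phi(i)}-x_i).$$

## 4 Monotone Learning Rules

**Theorem 1** *For every $K$ there are a constant $C$ and a rule, both monotone and absolutely expedient, with the following properties against every opponent:*

*(i) $E[\max_\phi R_T(\phi)]\le CT^{2/3}\log^3T$ for all $T\ge2$;*

*(ii) almost surely, $\max_\phi R_T(\phi)\le CT^{2/3}\log^3T$ for all sufficiently large $T$.*

The expected movement of this rule has the form (1) with symmetric, positive weights. Letting the weights of the replicator dynamics depend on experience is therefore enough to remove its failure in games.

**Corollary 1** *Consider a repeated finite game with payoffs in $[0,1]$.*

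*(i) If every player uses the rule of Theorem 1, the empirical distribution of action profiles converges almost surely to the set of correlated equilibria.*

*(ii) If there are two players and one uses the rule, the upper limit of the other's average payoff is almost surely at most his Stackelberg value. This is the most he can earn from a mixed action to which she plays a best reply.*

That vanishing swap regret implies a bound of type (ii) was observed by Deng, Schneider and Sivan [10].

Theorem 1 rests on a result about a decision maker who also sees forgone payoffs. For her, monotonicity costs only logarithmic factors when the horizon is known.

**Proposition 1** *Let $T\ge\max\{K,3\}$, and let $p_1\in\Delta(S)$ have all coordinates at least $1/T$. There are symmetric weights $w_t(i,j)>0$, depending only on $x_1,\dots,x_{t-1}\in[0,1]^K$, such that the recursion*
$$p_{t+1}(i)=p_t(i)+\sum_j w_t(i,j)\,(x_t(i)-x_t(j))\tag{2}$$
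*stays in the interior of $\Delta(S)$ for all $t$, and*
$$\sum_{t\le n}r_\phi(p_t,x_t)\le C\sqrt T\log^3T$$
*for every payoff sequence, every swap $\phi$ and every $n\le T$. The constant $C$ depends only on $K$.*

The idea is as follows. Suppose the decision maker has a belief about the swap against which she will be judged, summarised by a Markov matrix $Q$. Apart from a term paid for by information, her regret is the payoff of the direction $\sigma Q-\sigma$. This direction is a sum of transfers between pairs of actions, each of which reduces relative entropy with respect to the stationary distribution of $Q$. If regret is positive, one of these transfers leads to a better action, and monotonicity permits it. A second potential handles transfers into actions that currently have very small probability.

Theorem 1 estimates forgone payoffs by occasional experiments, which raises the exponent from $1/2$ to $2/3$. The next result shows that, as $K$ grows, all of this loss is unavoidable.

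**Theorem 2** *For every $K\ge3$ there is $c>0$ such that every monotone rule satisfies $\mathcal R_T\ge cT^{\theta_K}$ for all $T\ge K$. This remains true if opponents are restricted to fixed sequences of environments with independent payoffs in $\{0,1\}$.*

The opponent first makes one action bad, so that the decision maker almost stops trying it. As long as it remains among the worst actions, she cannot restore its probability. For external regret this is harmless, because the action's poor record offsets any small advantage it later gains. Swap regret, however, keeps a separate record for each action played. The opponent leads her through the intermediate actions to one which she rarely played while the bad action was far behind. He then gives the bad action an advantage that is too small to detect but large enough to matter.

## 5 Absolutely Expedient Learning Rules

An absolutely expedient rule may raise the probability of the worst action, provided this is part of a change that is profitable overall. That freedom removes the obstacle.

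**Theorem 3** *For every $K$ and $\varepsilon>0$ there is a constant $C$ such that, for every $T$, some absolutely expedient rule satisfies $\mathcal R_T\le CT^{1/2+\varepsilon}$.*

Constant maps are swaps, so every rule has $\mathcal R_T\ge c\sqrt T$ by the lower bound of Auer et al. [4]. For a class of rules, call $\limsup_T \log(\inf\mathcal R_T)/\log T$ its *exponent*, where the infimum is taken over the class separately for each $T$. The three theorems combine as follows.

**Corollary 2** *The exponent of the absolutely expedient rules is $1/2$ for every $K$. For $K\ge3$, the exponent of the monotone rules lies in $[\theta_K,2/3]$. It exceeds $1/2$ for $K\ge4$ and tends to $2/3$ as $K\to\infty$.*

**Remark 1** The proof of Theorem 2 uses only that a worst action never gains probability in expectation. With four or more actions, therefore, any rules that attain the exponent $1/2$ must sometimes shift probability towards a worst action.

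**Remark 2** We have not determined the monotone exponent exactly for any fixed $K\ge3$. Theorem 3 concerns a known horizon and the criterion $\mathcal R_T$ only. We make no claim that the rules can be computed efficiently.

## 6 Appendix

Throughout, $C$ denotes positive constants that depend only on $K$ and, in the proof of Theorem 3, on $\varepsilon$. In the upper bounds we take $T\ge\max\{K,3\}$ and put $L=\log T$. Primes denote next period's values.

### Preliminaries

The first lemma lets us build rules with private randomisation. The mixed action of a randomising decision maker is the distribution of her next action given the history and her earlier draws.

**Lemma 1** *Suppose she makes private draws with finitely many outcomes in each period, and that all probabilities depend continuously on past payoffs. Suppose that after every history her mixed action is interior with positive conditional probability. Let $\sigma(H)$ be its conditional expectation given $H$. Then $\sigma$ is a learning rule, and it generates the same distribution of play against every opponent. Moreover $f(H)$ is the conditional expectation, given $H$, of the expected change in her mixed action.*

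*Proof.* Payoffs depend on the draws only through the actions. By Bayes' rule, the distribution of the draws given $H$ therefore does not depend on the opponent. The denominator in Bayes' rule is positive, by induction on the length of $H$, so this distribution is continuous in payoffs. The remaining claims follow by iterated expectations. ∎

Next we describe the Bayesian problem. A *prior* is a distribution over finitely many pairs consisting of a swap $\phi$ and a deterministic opponent with payoff vectors in $\{0,1\}^K$. Consider a decision maker who knows the prior and uses interior mixed actions. Let $E_t$ denote expectation given her observations before period $t$. Define
$$\Phi_{ij}=\Big(1-\frac1T\Big)1\{\phi(i)=j\}+\frac1{KT},\qquad Q=E_t\Phi,\qquad \bar x=E_tx_t.$$
Then $Q$ is a martingale of stochastic matrices with entries at least $1/(KT)\ge T^{-2}$. With $\psi(r)=r-1-\log r$, put
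$$v=\sigma Q-\sigma,\qquad \rho_j=\frac{(\sigma Q)_j}{\sigma_j},\qquad \iota_t=E_t\sum_{i,j}\psi(Q'_{ij}/Q_{ij}).$$

**Lemma 2** *We have $E\sum_{t\le T}\iota_t\le2K^2L$ and*
$$E_t\,r_\phi(\sigma,x_t)\le \frac1T+v\cdot\bar x+\sqrt{2\kappa\,\iota_t}.$$
*Here $\kappa=1$ if all payoffs are observed, and $\kappa=\sum_j\rho_j$ if only the chosen action's payoff is observed.*

*Proof.* The ratios $Q'_{ij}/Q_{ij}$ have conditional mean one and their logarithms telescope. This gives the first claim. For the second,
$$E_t\,r_\phi(\sigma,x_t)\le \frac1T+v\cdot\bar x+\sum_{i,j}\sigma_i\,c_{ij},\qquad c_{ij}=E_t[(\Phi_{ij}-Q_{ij})x_t(j)].$$
Pinsker's inequality gives $E|r-1|\le\sqrt{2E\psi(r)}$ for any positive random variable $r$ with mean one. If all payoffs are observed, then $c_{ij}=E_t[(Q'_{ij}-Q_{ij})x_t(j)]\le Q_{ij}\sqrt{2\iota_t}$, and the claim follows.

Otherwise, note that $s_t$ is conditionally independent of $(\Phi,x_t)$. The same argument, conditional on $s_t=j$, gives $c_{ij}\le Q_{ij}\sqrt{2\iota_t/\sigma_j}$. Finally, $\sum_j(\sigma Q)_j/\sqrt{\sigma_j}\le(\sum_j\rho_j)^{1/2}$ by the Cauchy–Schwarz inequality. ∎

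Let $\nu$ be the stationary distribution of $Q$, and put $u_i=\log(\sigma_i/\nu_i)$.

**Lemma 3** *The vector $v$ is a sum of at most $K^2$ vectors $w(e_j-e_l)$. Each satisfies $v_l<0<v_j$, $d:=u_l-u_j>0$, and*
$$0<w\le\min\{\sigma_l d,\ \sigma_j(e^d-1),\ v_j\}.$$

*Proof.* For $c>0$ let $\nu^c_i=\nu_i1\{e^{u_i}>c\}$ and $v^c=\nu^cQ-\nu^c$. Then $v=\int_0^\infty v^c\,dc$. Since $0\le\nu^cQ\le\nu$, we have $v_i^c\in[-\nu_i,0]$ if $e^{u_i}>c$, and $v_i^c\in[0,\nu_i]$ otherwise. The coordinates of $v^c$ sum to zero. Match its negative and positive coordinates proportionally and integrate over $c$. This gives
$$v=\sum_{i,k}F_{ik}(e_k-e_i),\qquad 0\le F_{ik}\le\min\{\nu_i,\nu_k\}\,(e^{u_i}-e^{u_k})_+ .$$
The flow $F$ is acyclic. By the flow decomposition theorem [1, Section 3.5], it is a sum of at most $K+\binom K2\le K^2$ path flows, each running from some $l$ with $v_l<0$ to some $j$ with $v_j>0$. The size $w$ of such a path flow is at most $v_j$. Its first and last edges show that $w\le\min\{\nu_l,\nu_j\}(e^{u_l}-e^{u_j})$, which implies the other two bounds. ∎

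Call a function of finitely many positive variables *$M$-tame* if its gradient with respect to their logarithms is bounded by $M$ and is $M$-Lipschitz. The domain is always a product of intervals. *Tame* means $C$-tame.

If $F_1,\dots,F_n$ are tame and $n\le C$, then $\log\sum_ke^{F_k}$ is tame. In particular, this applies to the logarithms of the sums of monomials used below. The Markov chain tree theorem [3] says that $\nu_i$ is proportional to the sum, over spanning trees directed towards $i$, of the product of the entries of $Q$ along the tree. We use this formula to define $\nu\in\Delta(S)$ for all positive matrices. Then $\log\nu_i$ and $u_i$ are tame functions of $(\sigma,Q)$.

**Lemma 4** *If $F$ is $M$-tame, then*
$$F(z')\le F(z)+\sum_k\frac{\partial F}{\partial z_k}(z)\,(z'_k-z_k)+CM\sum_k\psi(z'_k/z_k).$$

*Proof.* Let $\ell_k=\log(z'_k/z_k)$. The first order expansion in $\ell$ has error at most $CM\min\{|\ell|^2,|\ell|\}\le CM\sum_k\psi(e^{\ell_k})$. Replacing $\ell_k$ by $e^{\ell_k}-1$ changes the linear term by at most $M\psi(e^{\ell_k})$. ∎

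In our applications $|\sigma'_k/\sigma_k-1|\le1/(2\sqrt T)$. Write $\Psi$ for the sum of the $\psi$-terms over all coordinates of $(\sigma,Q)$. Then $E_t\Psi\le K/T+\iota_t$. The linear term in $Q$ has conditional mean zero.

### Proof of Proposition 1

*Step 1: Reduction to a known prior.* Consider binary payoff sequences of length $T$, and rules of the form (2) with symmetric weights $w_t\ge0$ and $p_t\in\Delta(S)$. Identify a rule with the list of its vectors $p_t$ and its off-diagonal weights. These rules form a compact convex set, and regret against a given swap and sequence is linear on it. By the minimax theorem, one rule has regret at most $C\sqrt TL^3$ against all swaps and sequences, provided that for every prior some rule meets this bound in expectation.

Such a rule yields the proposition. Padding with zero vectors gives the bound for $n<T$. For payoffs in $[0,1]^K$, round each coordinate independently to a bit with the same mean and average over the roundings. This preserves (2) and the regret bound. Set the weights to zero after period $T$. Finally, mix with weight $1/T$ the rule $p_i'=p_i+\frac12p_i(x_i-p\cdot x)$, started at $p_1$. This makes the weights positive and the mixed actions interior, and adds at most one to the bound.

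From now on we fix a prior and write $\sigma$ for $p_t$. The decision maker stops updating after an observation of probability zero. She also stops in the first period $\tau$ in which some $\sigma_k<T^{-4}$. Her steps will keep $(\sigma,Q)$ in the box $T^{-5}\le\sigma_k\le1$, $T^{-2}\le Q_{ij}\le1$. On this box $|u_k|\le CL$.

*Step 2: The potential.* Each action $i$ carries a number $c_i$ and a smooth function $b_i:\mathbb R\to[0,1]$. To *reset* $i$, first put $c_i=u_i$. Each of $(c_i-1,c_i)$ and $(c_i,c_i+1)$ contains an open interval of length $1/K$ that contains no current value $u_k$. Call the closed middle thirds of these two intervals the *gates* of $i$. Choose $b_i$ equal to one on the gates and zero outside the two intervals, with first and second derivatives bounded by $C$.

All actions are reset at the start. After each update, reset every $i$ for which $u_i$ no longer lies strictly between its gates. Thus $|u_i-c_i|<1$ at the start of each period.

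Define
$$m_i=\nu_ie^{c_i},\qquad \lambda_j=\frac1e\sum_i\frac{m_i}{1+m_i}\,Q_{ij}.$$
Between resets $\lambda_j$ depends on $Q$ alone. At the start of each period $\sigma_i/e\le m_i\le e\sigma_i$, so
$$\lambda_j\le(\sigma Q)_j\le30\lambda_j.\tag{3}$$
Let $\omega(y)=y-1+e^{-y}$ for $y\ge0$ and $\omega(y)=0$ for $y<0$. Put
$$V=\sum_k\sigma_k\Big(Au_k+\sum_ib_i(u_k)\Big),\qquad G=\sum_j\lambda_j\,\omega\Big(\log\frac{\lambda_j}{\sigma_j}\Big),\qquad D=6LV+G.$$
We have $\partial V/\partial\sigma_k=\chi(u_k)$, where $\chi(u)=A(u+1)+\sum_i\big(b_i(u)+\tfrac{db_i}{du}(u)\big)$. Choose the constant $A$ so that $\chi$ has slope at least one. Also,
$$\frac{\partial G}{\partial\sigma_j}=-\Big(\frac{\lambda_j}{\sigma_j}-1\Big)_+,\qquad 0\le\frac{\partial G}{\partial\lambda_j}=\Big(\log\frac{\lambda_j}{\sigma_j}\Big)_+\le6L.\tag{4}$$
The function $\log\lambda_j$ is tame, uniformly in the $c_i$, and $\lambda_j\le K$. Hence $D$ is $CL^2$-tame on the box. Relative entropy is non-negative, so $0\le D\le CL^2$ along the process.

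*Step 3: Resets.* Resetting $i$ lowers $V$ by at least $\sigma_ib_i(u_i)$, evaluated with the old function $b_i$, because the new function vanishes at every $u_k$. It raises $\lambda_j$ by at most $\sigma_iQ_{ij}$. By (4) it raises $G$ by at most $6L\sigma_i$.

If $u_i$ lies in a gate, $D$ therefore does not rise. Otherwise $u_i$ has jumped over a gate and so moved by at least $1/(3K)$. Since $u_i$ is tame, this implies $\Psi\ge1/C$. In all cases the resets of one period raise $D$ by at most $CL\Psi$.

*Step 4: The update.* If $v\cdot\bar x\le0$, leave $\sigma$ unchanged. Otherwise Lemma 3 supplies $l,j,w,d$ with $w(\bar x_j-\bar x_l)\ge v\cdot\bar x/K^2$. Since $v_l<0$, (3) gives $\lambda_l<\sigma_l$. Hence
$$Y:=\frac{\partial D}{\partial\sigma_l}-\frac{\partial D}{\partial\sigma_j}\ge d+\Big(\frac{\lambda_j}{\sigma_j}-1\Big)_+ .$$
We have $w\le\sigma_ld\le\sigma_lY$. If $d\le1$, then $w\le2\sigma_jd\le2\sigma_jY$. If $d>1$, then $w\le v_j\le30\lambda_j\le30\sigma_jY$. So $w/Y\le30\min\{\sigma_l,\sigma_j\}$.

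With $\eta=1/(60\sqrt T)$, set
$$\sigma'=\sigma+\eta\,\frac wY\,\big(x_t(j)-x_t(l)\big)(e_j-e_l).$$
This has the form (2), and it changes each coordinate by a fraction of at most $1/(2\sqrt T)$. By Lemma 4 and Step 3, for $t<\tau$,
$$E_tD'\le D-\eta K^{-2}(v\cdot\bar x)_++CL^2(1/T+\iota_t).$$
Summing over $t\le T$ and using Lemma 2 gives $E\sum_{t<\tau}(v\cdot\bar x)_+\le C\sqrt TL^3$.

*Step 5: Stopping is unlikely.* Let $Z=\sum_k1/\sigma_k$. In an update, $\sigma_l>(\sigma Q)_l\ge1/(KT)$, so $1/\sigma'_l\le2KT$. The relative change $\xi$ of $\sigma_j$ has non-negative mean, and $(1+\xi)^{-1}\le1-\xi+2\xi^2$. Therefore
$$E_tZ'\le(1+1/T)Z+2KT.$$
Initially $Z\le KT$, so $EZ\le CT^2$ in period $T$. Markov's inequality gives $\Pr(\tau\le T)\le C/T^2$.

Since $v\cdot\bar x\le1$, the periods from $\tau$ on contribute at most $C$ to $E\sum_tv\cdot\bar x$. By the Cauchy–Schwarz inequality, the other terms in Lemma 2 contribute at most $1+C\sqrt{TL}$. ∎

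### Proof of Theorem 1

*The rule.* Divide time into epochs $k=k_0,k_0+1,\dots$ of length $T_k=2^k$. Put $\gamma_k=T_k^{-1/3}$ and $n_k=\lceil2\gamma_kT_k\rceil$. In epoch $k$ the decision maker runs the recursion of Proposition 1 with horizon $n_k$. Let $p$ be its current state.

With probability $1-\gamma_k$ she draws her action from $p$ and does not update; in that case put $z_t=0$. With probability $\gamma_k$ she *experiments*. She then draws $s_t$ uniformly and a bit $b$ with mean $x_t(s_t)$, and feeds $z_t=b\,e_{s_t}$ to the recursion. Her mixed action is $\gamma_k\mathbf 1/K+(1-\gamma_k)p$.

The first epoch starts from the uniform state. If epoch $k$ ends in state $p$, the next starts from
$$\frac{(\gamma_k-\gamma_{k+1})\mathbf 1/K+(1-\gamma_k)p}{1-\gamma_{k+1}}.$$
This leaves her mixed action unchanged. If $k_0$ is large, all coordinates of the new state are at least $1/n_{k+1}$, as Proposition 1 requires.

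In an environment with means $\pi$ we have $Ez_t=\gamma_k\pi/K$. By (2), the expected change in her mixed action has the form (1) with symmetric positive weights. Lemma 1 gives a learning rule with the same property and the same distribution of play. For this rule,
$$\sum_{i\in S^*}f_i=\sum_{i\in S^*,\,j\notin S^*}w_{ij}(\pi_i-\pi_j),\qquad f\cdot\pi=\sum_{i<j}w_{ij}(\pi_i-\pi_j)^2 .$$
So it is monotone and absolutely expedient.

*Its regret.* Fix an epoch and a swap, and let $p_t$ be the state in period $t$. Put
$$Y_t=x_t(\phi(s_t))-x_t(s_t)-\frac K{\gamma_k}\,r_\phi(p_t,z_t).$$
Given the past and $x_t$, the variable $Y_t$ has mean at most $2\gamma_k$ and second moment at most $4K^2/\gamma_k$. Also $|Y_t|\le2K/\gamma_k$.

Freedman's inequality [12] says that a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $W$, ever exceeds $a$ with probability at most $\exp(-a^2/(2W+2ab))$. Apply it to the centred $Y_t$ for each swap, and to the number of experiments. Outside an event of probability $CT_k^{-2}$, all partial sums of the $Y_t$ are at most $CT_k^{2/3}\log T_k$ and there are at most $n_k$ experiments. By Proposition 1, the regret over every initial part of the epoch is then at most
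$$CT_k^{2/3}\log T_k+C\gamma_k^{-1}\sqrt{n_k}\,\log^3n_k\le CT_k^{2/3}\log^3T_k .$$
On the exceptional event it is at most $T_k$. Summing over epochs gives (i), and the Borel–Cantelli lemma gives (ii). ∎

### Proof of Corollary 1

For each player, the others together form an opponent. By Theorem 1, almost surely every limit point of the empirical distributions has the following property for each user of the rule: each of her actions with positive probability is a best reply to the conditional distribution of the others' actions. If this holds for all players, the limit point is a correlated equilibrium. In case (ii), it makes the other player's payoff an average of payoffs, each at most his Stackelberg value. ∎

### Proof of Theorem 2

Label the actions $0,\dots,m$, where $m=K-1$. Put $n=2^{K-2}$, $N=\lfloor T/K\rfloor$ and $\Gamma=64K^2$. Suppose that $ER_T(\phi)\le\epsilon N$ for all swaps and all fixed sequences of binary environments, where $\epsilon>0$. The same bound holds at every earlier date, because a sequence can be continued with equal means. We may assume that $\epsilon$ is smaller than any given constant depending on $K$, since otherwise $\epsilon N\ge cT$.

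*The environments.* Let $q=\epsilon^{1/n}\le1/2$. Put $a_m=1$ and $a_j=q^{2^{m-1-j}}$ for $j<m$. Then $a_0=\epsilon$, $a_{j-1}\le a_j/2$ for all $j\ge1$, and $a_{j-1}=a_j^2$ for $1\le j<m$. Define
$$g_0=\frac14,\qquad g_k=\frac{\Gamma^k\epsilon\,a_k}{4a_{k-1}}\quad(1\le k\le m).$$
Thus $g_k=\Gamma^k\epsilon/(4a_k)$ for $k<m$, and $g_m=\Gamma^m\epsilon/(4q)$. For small $\epsilon$, all $g_k$ are at most $1/4$.

There are phases $k=0,\dots,m$, each of $N$ periods. In phase $k<m$ the means are
$$\pi_j=\tfrac12\quad(j<k),\qquad \pi_j=\tfrac12+g_k(1-a_j)\quad(j\ge k).$$
In phase $m$, action $m$ has mean $\frac12+g_m$ and all others have mean $\frac12$. Let $\bar\sigma_k(j)$ be the expected frequency of action $j$ in phase $k$.

*Step 1:* For $k<m$ and $j\ge k$,
$$g_k\bar\sigma_k(j)\le2\Gamma^k\epsilon/a_j.\tag{5}$$
For $j=k$ this follows from the value of $g_k$. For $j>k$, consider the swap that replaces $j$ by $k$ and fixes the other actions, up to the end of phase $k$. It loses nothing in expectation in earlier phases. In phase $k$ it gains $g_k(a_j-a_k)\ge g_ka_j/2$ per play of $j$. Its total gain is at most $\epsilon N$, which gives (5).

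*Step 2:* For $1\le k\le m$, we have $\bar\sigma_k(k-1)\le1/(4K)$.

Consider replacing $k-1$ by $k$, up to the end of phase $k$. In a phase $i<k$ this loses at most $g_ia_k$ per play of $k-1$. By (5), the total expected loss in these phases is at most
$$Nk\cdot2\Gamma^{k-1}\epsilon\,a_k/a_{k-1}=8kNg_k/\Gamma.$$
In phase $k$ it gains at least $g_k/2$ per play. Since $\epsilon\le4g_k/\Gamma$, we obtain $\frac12g_k\bar\sigma_k(k-1)\le(8k+4)g_k/\Gamma$. Hence $\bar\sigma_k(k-1)\le16K/\Gamma=1/(4K)$.

*Step 3: Monotonicity.* Action $k-1$ is a worst action from phase $k$ onwards. By (1), its expected probability does not rise during that time. So $\bar\sigma_m(k-1)\le1/(4K)$ for every $k$, and $\bar\sigma_m(m)\ge3/4$.

Now consider a second sequence, which differs only in that all means equal $\frac12$ in phase $m$. In it, action $m$ is a worst action throughout. Its expected frequency in phase $m$ is therefore at most $\bar\sigma_0(m)$, which is at most $8\epsilon$ by (5).

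*Step 4: Information.* For small $\epsilon$, Step 3 shows that the distributions of histories under the two sequences have total variation distance at least $1/2$. The relative entropy of a Bernoulli distribution with mean $\frac12$ with respect to one with mean $\frac12+g_m$ is at most $4g_m^2$. By the chain rule, the relative entropy of the second distribution of histories with respect to the first is at most $8\epsilon N\cdot4g_m^2$.

Pinsker's inequality now gives $32\epsilon Ng_m^2\ge1/2$, that is, $N\epsilon^{3-2/n}\ge1/C$. Hence
$$\epsilon N\ge N^{(2n-2)/(3n-2)}/C=N^{\theta_K}/C.\qquad∎$$

### Proof of Theorem 3

*Step 1: Reduction to a known prior.* Consider rules for binary payoffs and $T$ periods, not necessarily interior. Represent a rule by its realisation plan: $r(H,s)$ is the product of the probabilities it gives to the actions in $H$ and then to $s$. These plans form a compact polytope.

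Multiplied by $\sum_sr(H,s)$, the condition $f(H)\cdot\pi\ge0$ reads
$$\sum_{s,k}\big[\pi_s\,r((H,s,1),k)+(1-\pi_s)\,r((H,s,0),k)\big]\pi_k\ \ge\ \sum_sr(H,s)\pi_s .$$
This is linear in $r$. So the plans that satisfy it for all $H$ and all $\pi\in[0,1]^K$ form a compact convex set. Expected regret against a swap and a deterministic binary opponent is also linear in $r$, and there are finitely many such pairs. By the minimax theorem, it suffices to meet the regret bound for each prior with a rule satisfying $f\cdot\pi\ge0$.

To pass from the resulting plan to the theorem, stop updating in period $T$, and privately round each observed payoff to a bit with the same mean. Rounding preserves the means of an environment. It turns any opponent into a mixture of deterministic binary opponents, with the same expected regret. With probability $1/T$, drawn privately at the start, use instead the Cross rule $\sigma'=\sigma+\frac12x_t(s_t)(e_{s_t}-\sigma)$ from the uniform mixed action. Lemma 1 then gives an absolutely expedient learning rule, and the regret bound grows by at most one.

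Fix a prior and an integer $m\ge2$ with $12/m<\varepsilon$. Put $\beta=1/m$, $\alpha=1-\beta$ and $\Lambda=T^{4\beta}$. Start from the uniform mixed action. As before, stop updating after an observation of probability zero, or in the first period $\tau$ in which some $\sigma_k<T^{-4}$. The estimates in Steps 2–4 concern periods before $\tau$.

Write $\nabla$ for the gradient with respect to $(\log\sigma_k)_k$, and $\Pi$ for the orthogonal projection onto $\{\xi:\sigma\cdot\xi=0\}$. Let $a_j=\rho_j-1=v_j/\sigma_j$, so that $\Pi a=a$. Updates will occur only when $a\ne0$, and we assume this in Steps 2–4.

*Step 2: A potential for the distance from stationarity.* Let $\delta=\max_iu_i-\min_iu_i$. Since $\nu_i=(\nu Q)_i\ge T^{-2}$, we have $0<\delta\le6L\le C\Lambda$. Stationarity of $\nu$ also gives $e^{-\delta}\le\rho_j\le e^\delta$. Define
$$z_{ik}=2(\nu_i\nu_k)^{1/(2m)}\sinh\frac{u_i-u_k}2,\qquad W=\Big(\sum_{i,k}z_{ik}^{2m}\Big)^{1/m},\qquad D_0=\log(1+W).$$

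The function $D_0$ is tame. Indeed, $W$ is the square of the $\ell^{2m}$ norm of $z$, so its gradient in $z$ is Lipschitz. Hence the gradient of $D_0$ in $z$ is at most $C/(1+|z|)$, with local Lipschitz constant at most $C/(1+|z|)^2$. The first two derivatives of $z$ with respect to the logarithms of $(\sigma,Q)$ are at most $C(1+|z|)$. The chain rule gives the claim.

With $h_i=\sigma_i/\nu_i$, we have $W^m=\sum_{i,k}\nu_i\nu_k(h_i/h_k+h_k/h_i-2)^m$. The function $(h/\tilde h+\tilde h/h-2)^m$ is convex in each argument. So $\partial D_0/\partial\sigma_i$ is the value at $h_i$ of a non-decreasing function that is the same for all $i$. Lemma 3 gives
$$\nabla D_0\cdot a=\sum_i v_i\,\frac{\partial D_0}{\partial\sigma_i}\le0.\tag{6}$$

Now let $\zeta=u-(\sigma\cdot u)\mathbf 1$. Then $\Pi\zeta=\zeta$ and $|\zeta|\le\sqrt K\delta$. Since $y\coth y\ge1$, we have $\nabla W\cdot\zeta\ge2W$, and so $\nabla D_0\cdot\zeta\ge\min\{W,1\}$. Moreover $W\ge\delta^2/\Lambda$. It follows that
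$$|\Pi\nabla D_0|\ge\frac{\min\{\delta/\Lambda,\,1/\delta\}}{\sqrt K}\ge\frac{\min\{\delta,1\}}{C\Lambda}.\tag{7}$$

*Step 3: A potential for neglected actions.* Let $\rho_{ij}=\sigma_iQ_{ij}/\sigma_j$, so that $\rho_j=\sum_i\rho_{ij}$. Define
$$B_{ij}=\sigma_i\Big(\frac{Q_{ij}}{\sigma_j}\Big)^\alpha=\sigma_i^\beta\rho_{ij}^\alpha,\qquad B=\sum_{i,j}B_{ij},\qquad J=\sum_{i,j}\sigma_i^\beta\rho_{ij}^{1+\alpha}.$$
We have $\rho_{ij}\le\Lambda B_{ij}$. Also $\max_j\rho_j\ge1$, because $\sum_j\sigma_j\rho_j=1$. Therefore
$$|a|\le C\sum_j\rho_j\le C\Lambda B,\qquad|\nabla B|\le2B.\tag{8}$$
Differentiation gives
$$\nabla B\cdot a=\sum_{i,j}B_{ij}(a_i-\alpha a_j)\le\sum_{i,j,k}\sigma_i^\beta\rho_{ij}^\alpha\rho_{ki}-\alpha J.$$
Use $\rho_{ij}^\alpha\rho_{ki}\le\frac{\alpha}{3K}\rho_{ij}^{1+\alpha}+C\rho_{ki}^{1+\alpha}$ and $\sigma_i\le\sigma_k/\rho_{ki}$. The triple sum is then at most
$$\frac\alpha3J+C\sum_{k,i}\sigma_k^\beta\rho_{ki}^{1+\alpha-\beta}\le\frac{2\alpha}3J+C.$$
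So $\nabla B\cdot a\le-J/6+C$. Since $J\ge B-K^2$, there is a constant $\Theta$ such that $\nabla B\cdot a\le-J/12$ whenever $B\ge\Theta$.

Let $\bar\rho=\max_{i,j}\rho_{ij}$. Then $J\ge\bar\rho^{1+\alpha}/\Lambda$, $B\le K^2\bar\rho^\alpha$ and $|a|\le C\bar\rho$. We conclude that
$$\nabla B\cdot a\le-\frac{B\,|a|}{C\Lambda}\qquad\text{if }B\ge\Theta.\tag{9}$$

*Step 4: Combining the potentials.* Choose a smooth convex function $g$ that vanishes on $[0,\Theta]$ and has slope one on $[2\Theta,\infty)$. Put
$$D=D_0+g(B),\qquad y=\Pi\nabla D.$$
Then $D\ge0$ and $B\le D+2\Theta$. The function $D-B$ is tame, because $\log B$ is tame and $\ell\mapsto g(e^\ell)-e^\ell$ has bounded first and second derivatives.

We claim that
$$y\cdot a\le0\qquad\text{and}\qquad|a|\le C_1\Lambda^3|y|\tag{10}$$
for some constant $C_1$. Let $\dot g$ be the slope of $g$ at $B$. By (6) and (9), $y\cdot a\le-\dot gB|a|/(C\Lambda)$. This proves the first claim and shows that $\dot gB\le C\Lambda|y|$.

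If $B\ge2\Theta$, then $\dot g=1$, and the second claim follows from (8). If $B<2\Theta$, then (8) and $|a_j|\le e^\delta-1$ give $|a|\le C\Lambda\min\{\delta,1\}$. By (7) and (8),
$$|a|\le C\Lambda^2|\Pi\nabla D_0|\le C\Lambda^2\big(|y|+2\dot gB\big)\le C\Lambda^3|y|.$$

*Step 5: The update.* If $v\cdot\bar x\le0$, leave $\sigma$ unchanged. Otherwise $a\ne0$, and so $y\ne0$. Define the matrix
$$M=\frac{ay^\top-ya^\top}{|y|^2}-\frac{a\cdot y}{|y|^4}\,yy^\top .$$
Then $M^\top y=-a$, and the columns of $M$ are orthogonal to $\sigma$. By (10), the symmetric part of $M$ is positive semidefinite and $\|M\|\le3C_1\Lambda^3$.

Let $\eta=1/(6C_1\Lambda^3\sqrt T)$. After playing $s$ and receiving $x_t(s)$, set
$$\sigma'_k=\sigma_k(1+\xi_k),\qquad\xi_k=\eta\,x_t(s)\,M_{ks}.$$
As in LB-Prod [22], no importance weights are used. The new vector lies in $\Delta(S)$, and $|\xi_k|\le1/(2\sqrt T)$.

In any environment, put $\tilde\pi=(\sigma_k\pi_k)_k$. Then $E\xi=\eta M\tilde\pi$, and
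$$f\cdot\pi=\eta\,\tilde\pi\cdot M\tilde\pi\ge0,$$
as Step 1 requires. The same formula with $\bar x$ in place of $\pi$ shows that, whether or not an update occurs,
$$\nabla D\cdot E_t\xi=-\eta\,(v\cdot\bar x)_+ .\tag{11}$$

*Step 6: The regret.* By the weighted arithmetic–geometric mean inequality,
$$\frac{B'_{ij}}{B_{ij}}\le\alpha\frac{Q'_{ij}}{Q_{ij}}+\beta\Big(\frac{1+\xi_i}{(1+\xi_j)^\alpha}\Big)^m\le\alpha\frac{Q'_{ij}}{Q_{ij}}+\beta+\xi_i-\alpha\xi_j+\frac CT.$$
Hence $E_tB'\le B+\nabla B\cdot E_t\xi+CB/T$. Apply Lemma 4 to $D-B$ and use (11). For $t<\tau$ this gives
$$E_tD'\le D-\eta(v\cdot\bar x)_++C(1+D)/T+C\iota_t .$$
Initially $D\le CL$. Iterating and using Lemma 2, we find $ED_{t\wedge\tau}\le CL$ for all $t\le T+1$. Summing the same inequality over $t\le T$ then yields
$$E\sum_{t<\tau}(v\cdot\bar x)_+\le CL/\eta\le C\Lambda^3\sqrt T\,L.$$

By (8), $E\sum_{t<\tau}\sum_j\rho_j\le C\Lambda TL$. By the Cauchy–Schwarz inequality, the square-root terms of Lemma 2 therefore contribute at most $C\sqrt{\Lambda T}\,L$ before $\tau$.

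In period $\tau$ some $\sigma_j$ is below $T^{-4}$ and some $\sigma_i$ is at least $1/K$, so $B\ge T^{2\alpha}/K\ge T/K$. Hence $\Pr(\tau\le T)\le CL/T$, and the periods from $\tau$ on contribute at most $CL$.

The expected regret is thus at most $CT^{1/2+12/m}\log T\le CT^{1/2+\varepsilon}$. ∎
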